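\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\VPM}{VPM}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\PSD}{PSD}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spread}{spread}
\def\barVPM{\overline{\VPM}}
\def\bbR{\mathbb{R}}
\def\RP{\mathbb{RP}}
\def\calB{\mathcal{B}}
\def\calE{\mathcal{E}}
\def\calL{\mathcal{L}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\eps{\epsilon}
\def\lmax{\lambda_{\max}}
\def\lmin{\lambda_{\min}}
\def\inner#1#2{\langle #1,#2\rangle}

\title{Optimality of the doubling in the Hilbert geometry of the positive-definite bicone:
Lower bounds for approximate embeddings into Birkhoff geometry}
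\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karwowski and Nielsen expressed the Hilbert distance on the bicone $\{0\prec X\prec I\}$ of real symmetric $n\times n$ matrices as Birkhoff's projective distance between the doubled matrices $X\oplus(I-X)$, of size $2n$.
We prove that this size is optimal for every $n\geq 2$, even if the encoding is nonlinear or discontinuous and a bounded additive error is tolerated.
Precisely, any map of the central Hilbert ball of radius $R$ into real positive-definite matrices of size $m<2n$ has worst-case distance error at least $(1-\frac{m}{2n})\frac{R}{50}-1-\log n$.
The obstruction is topological: for diagonal matrices alone, size $n+1$ achieves an error independent of $R$.
We also show that bi-Lipschitz encodings of size $m<2n$ have distortion above $1.1$, and that semidefinite lifts approximating the closed bicone within $\eps\leq\frac12$ have size at least $2n\big(1-\frac{7\log(14n)}{\log(1/\eps)}\big)$.
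\end{abstract}

\section{Introduction}

We recall in \S\ref{sec:doubling} how extended Gaussians lead to a distance computed from matrices of doubled size, and we ask whether smaller matrices would do.
Earlier lower bounds are reviewed in \S\ref{sec:related}, and our results are listed in \S\ref{sec:contrib}.

\subsection{Extended Gaussians and the doubled matrix}\label{sec:doubling}

Let $\PD(n)\subset\PSD(n)\subset\Sym(n)$ be the positive-definite, positive semi-definite and symmetric real $n\times n$ matrices.
James~\cite{James} represented a centered Gaussian of covariance $\Sigma$ by the point $X=\Sigma(I+\Sigma)^{-1}$ of the bicone
\[
\VPM(n)=\{X\in\Sym(n): 0\prec X\prec I\},
\]
called the variance-precision manifold.
On its boundary, the covariance degenerates where $X$ is singular and the precision degenerates where $I-X$ is singular.

Karwowski and Nielsen~\cite{KN25} computed the Hilbert distance $d_H$ of $\VPM(n)$ from the extreme eigenvalues of two pencils of size $n$, one for each kind of degeneracy.
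As they point out in~\cite{KN26}, their formula can be written
\begin{equation}\label{eq:KN}
d_H(X,Y)=d_B(\hat X,\hat Y),\qquad \hat X=X\oplus(I-X)\in\PD(2n),
\end{equation}
where $d_B(Z,W)=\log\big(\lmax(W^{-1}Z)/\lmin(W^{-1}Z)\big)$ is Birkhoff's projective distance.

Thus an $n$-variate Gaussian is encoded by a matrix of size $2n$.
Is there a map $f:\VPM(n)\to\PD(m)$ with $m<2n$ such that $d_B(f(X),f(Y))$ equals $d_H(X,Y)$, at least approximately?
Block-diagonal maps $f$ cover all formulas of the same shape with several pencils of total size $m$.
Counting dimensions only gives $m\geq n+1$ for an exact encoding.
Moreover, size $n+1$ does suffice for diagonal covariances, up to a bounded error (Example~\ref{ex:cube}).

\subsection{Hilbert geometry and the size of matrix descriptions}\label{sec:related}

Surjective isometries of Hilbert geometries were described by Walsh~\cite{Walsh}, and those of the bicone were listed in~\cite{KN25}.
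The sequel~\cite{KN26} gives the Finsler norm of $d_H$ and compares $d_H$ with the affine-invariant Riemannian distance through two specific maps.
These papers are the closest to ours on the metric side. They do not bound the size of arbitrary encodings.

Lower bounds on matrix sizes have mostly been studied for convex sets.
A linear matrix inequality that defines the bicone exactly has size at least $2n$, the degree of $\det X\det(I-X)$. This argument is classical (see~\cite{Kummer}), and it relies on linearity and exactness.
For projections of such inequalities, called semidefinite lifts, the basic tool is the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}.
Every polytope of dimension $n$ needs a lift of size at least $n+1$~\cite{GRT}, and hence so does the bicone, whose diagonal section is a cube.
Fawzi~\cite{Fawzi} and Averkov~\cite{Averkov} bounded the size of the largest block in lifts of $\PSD(n)$.
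Li and Shu~\cite{LiShu} settled the case of the Euclidean ball using the dimension of the set of extreme points. For the bicone their bound is at most $n$, and they suggest looking for finer geometric invariants.

We use characteristic classes for this purpose.
Our descent through the faces of the bicone is a quantitative form of the facet-by-facet rank argument found in~\cite{GRT}.
The choice between $f$ and its matrix inverse in our main proof echoes the distinction between gauge-preserving and gauge-reversing maps in~\cite{Walsh}.

\subsection{Contributions and outline}\label{sec:contrib}

Section~\ref{sec:prelim} introduces a family of test points in the bicone, and Section~\ref{sec:top} proves the inequality on which the main result rests.
For $n\geq2$ and real matrices of size $m<2n$, we then obtain the following:
\begin{itemize}
\item every map into $(\PD(m),d_B)$ of the Hilbert ball of center $I/2$ and radius $R$ has worst-case error at least
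\[
\Big(1-\frac{m}{2n}\Big)\frac{R}{50}-1-\log n
\]
(Theorem~\ref{thm:main} in Section~\ref{sec:large}), where the order in $R$ is best possible because a constant map has error $2R$;
\item every quasi-isometric embedding of $\VPM(n)$ has multiplicative distortion at least $1+\frac1{50}(1-\frac m{2n})$, whatever its additive constant (Corollary~\ref{cor:qi});
\item every bi-Lipschitz embedding of a neighborhood of $I/2$ has distortion at least $8/(5+\sqrt5)$ (Theorem~\ref{thm:local} in Section~\ref{sec:small}).
\end{itemize}
Section~\ref{sec:lifts} applies the same inequality to semidefinite lifts of sets lying between the bicone and the $\eps$-enlargement proposed in~\cite{KN25} (Theorem~\ref{thm:lift}).
Section~\ref{sec:concl} lists what remains open.

\section{Birkhoff ratios and test points}\label{sec:prelim}

\subsection{Birkhoff ratios}

\begin{definition}[Birkhoff ratio]
For $Z,W\in\PD(m)$, let $M(Z,W)=\min\{\lambda: Z\preceq\lambda W\}=\lmax(W^{-1}Z)$.
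\end{definition}

We have $d_B(Z,W)=\log M(Z,W)+\log M(W,Z)$, and $\log M$ satisfies the triangle inequality.
The distance $d_B$ is unchanged by rescaling either argument, by a common congruence, and by inverting both arguments.

\begin{definition}[Constraints and incidence]
Let $\calP_n$ be the set of orthogonal projections of $\bbR^n$, including $0$ and $I$.
Let $\calL_n=\{+,-\}\times\RP^{n-1}$.
We write its elements as $\ell=(\sigma,v)$, with $v$ a unit vector, and regard them as the affine functions
\[
\ell(X)=v^\top Xv\quad(\sigma=+),\qquad \ell(X)=1-v^\top Xv\quad(\sigma=-).
\]
A pair $(P,\ell)\in\calP_n\times\calL_n$ is \emph{incident} if $\ell(P)=0$, and \emph{opposite} if $\ell(P)=1$.
\end{definition}

In both cases $v$ is an eigenvector of $P$. Note also that $M(\hat X,\hat Y)=\max_{\ell}\ell(X)/\ell(Y)$.

\subsection{Test points in a Hilbert ball}

Fix $R>0$, and put $\alpha=1/(1+e^R)$ and $O=I/2$.
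By~\eqref{eq:KN}, the closed Hilbert ball of center $O$ and radius $R$ is
\[
\calB_R=\{X:\alpha I\preceq X\preceq(1-\alpha)I\}.
\]
It represents the Gaussians with $e^{-R}I\preceq\Sigma\preceq e^RI$.

\begin{definition}[Test points]
For $P\in\calP_n$ and $\ell=(\sigma,v)\in\calL_n$, let
\[
X_P=\alpha I+(1-2\alpha)P,\qquad X_\ell=\tfrac12I-\sigma\big(\tfrac12-\alpha\big)vv^\top.
\]
\end{definition}

\begin{proposition}[Distances between test points]\label{prop:test}
Let $n\geq2$. All test points are at distance $R$ from $O$, and:
\begin{enumerate}
\item[(i)] $d_H(X_P,X_\ell)$ equals $R$ for incident pairs and $2R$ for opposite pairs;
\item[(ii)] $d_H(X_P,X_{P'})=2R$ if $P$ and $P'$ are distinct and commute;
\item[(iii)] $d_H(X_\ell,X_{\ell'})\geq2R-3$ if $\ell=(\sigma,v)$, $\ell'=(\sigma',v')$ and $\inner v{v'}^2\leq\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
Except in (iii), the two matrices commute, so~\eqref{eq:KN} compares eigenvalues in a common eigenbasis.
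For a test point and $O$, and for an incident pair, the extreme ratios are $2\alpha$ and $2(1-\alpha)=2\alpha e^R$.
For an opposite pair, and in (ii), they are $e^{-R}$ and $e^{R}$.
In (iii), we have $\ell(X_\ell)=\alpha\leq e^{-R}$ and $\ell(X_{\ell'})\geq\frac14$, and symmetrically.
Hence the distance is at least $2R-\log16$.
\end{proof}

\section{A topological obstruction}\label{sec:top}

An accurate encoding will produce ellipsoids indexed by $\calL_n$ and seminorms indexed by $\calP_n$.
An ellipsoid will be small for the incident seminorms and large for the opposite ones.
This section shows that such a system needs nearly $2n$ dimensions.

\subsection{Continuous families of ellipsoids}

We use the following standard facts~\cite{MS,Husemoller}. Cohomology has coefficients in $\mathbb F_2$.
\begin{itemize}
\item A continuous odd map $S^k\to\bbR^k$ has a zero (Borsuk--Ulam).
\item The total Stiefel--Whitney class $w$ is multiplicative under direct sums.
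We have $H^*(\RP^2)=\mathbb F_2[x]/(x^3)$ and $w(T\RP^2)=(1+x)^3$.
\item For a real plane bundle $\mathcal W$ over a compact manifold, the cohomology of its projective bundle is a free module over the cohomology of the base, with basis $1,t$.
Here $t$ is the first class of the tautological line bundle, and $t^2=w_1(\mathcal W)t+w_2(\mathcal W)$.
\end{itemize}

Let $E$ be a finite-dimensional Euclidean space with norm $\|\cdot\|$.
A \emph{continuous family of ellipsoids} in $E$ consists of the images of the unit ball under a continuous family of linear maps.

\begin{definition}[Thin set]
A subset of $E$ is \emph{$k$-thin} if all its points are within distance $1$ of one linear subspace of dimension at most $k$.
\end{definition}

\begin{lemma}[Two dimensions for each dimension]\label{lem:top}
Let $n\geq1$ and $\Lambda\geq100$.
Let $\calE(\ell)$, $\ell\in\calL_n$, be a continuous family of ellipsoids in the ball of radius $\Lambda^2/100$ of $E$.
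Let $|\cdot|_P\leq\|\cdot\|$, $P\in\calP_n$, be seminorms.
Suppose that $\max_{y\in\calE(\ell)}|y|_P$ is at most $1$ for incident pairs and at least $\Lambda$ for opposite pairs.
Then at least one of the following holds:
\begin{enumerate}
\item[(a)] the union of all the ellipsoids is not $(2n-1)$-thin;
\item[(b)] for some sign $\sigma$ and some subspace $V\subseteq\bbR^n$ of dimension $j\in\{1,2,3\}$, the union of the $\calE(\sigma,v)$ with $v\in V$ is not $(2j-1)$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that both fail.
We may assume $\dim E\geq5$, by adding orthogonal coordinates that the seminorms ignore.

\smallskip\noindent\emph{Step 1: major axes.}
Each ellipsoid is $1$-thin, so its second semi-axis is at most $1$.
Its first semi-axis is at least $\Lambda$.
Hence the pair $\pm\phi(\ell)$ of endpoints of its major axis depends continuously on $\ell$.
Every point of $\calE(\ell)$ is within distance $1$ of that axis, so
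\begin{equation}\label{eq:phi}
|\phi(\ell)|_P\leq1\ \text{ for incident pairs},\qquad |\phi(\ell)|_P\geq\Lambda-1\geq99\ \text{ for opposite pairs}.
\end{equation}
For each sign $\sigma$, the endpoints form a double cover of $\RP^{n-1}$.
Such a cover is trivial or isomorphic to $S^{n-1}\to\RP^{n-1}$.
We can therefore choose an endpoint $\phi_\sigma(v)$ that is a continuous function of $v\in S^{n-1}$ and is either even or odd.
When $n=1$ we choose it odd.

\smallskip\noindent\emph{Step 2: the two functions are not both odd.}
Suppose they are.
Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $2n-1$ that witnesses the failure of (a).
Write the points of $S^{2n-1}$ as $(cv,c'v')$ with $v,v'\in S^{n-1}$, $c,c'\geq0$ and $c^2+c'^2=1$.
The vector $y=c\phi_+(v)+c'\phi_-(v')$ is a continuous odd function of this point, so $\Pi y=0$ somewhere.
At that point $\|y\|\leq2$.
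But~\eqref{eq:phi} gives $|y|_I\geq99c-1$ and $|y|_0\geq99c'-1$, and one of these exceeds $2$.

So $n\geq2$ and one function is even.
The relabeling $(\sigma,P)\mapsto(-\sigma,I-P)$ preserves the hypotheses, and we may assume that $\phi:=\phi_+$ is even.

\smallskip\noindent\emph{Step 3: a change of sign.}
Let $L\subseteq\bbR^n$ be a plane and $q\in E$.
Suppose that a $3$-dimensional subspace $F'$ is within distance $d$ of $q$ and of every $\phi(v)$, $v\in L$.
We claim that
\begin{equation}\label{eq:swap}
\|c_1\phi(v)+c_2\phi(v')+c_3q\|\leq2d
\end{equation}
for some orthonormal basis $(v,v')$ of $L$ and some unit vector $c\in\bbR^3$.
Indeed, rotate a basis $(v,v')$ continuously to $(v',-v)$.
Since $\phi$ is even, this exchanges $\phi(v)$ and $\phi(v')$.
The determinant of the projections of $\phi(v),\phi(v'),q$ onto $F'$ is thus replaced by its negative, so it vanishes along the way.
At that moment a combination with a unit coefficient vector is orthogonal to $F'$, and its norm is at most $\sqrt3\,d$.

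\smallskip\noindent\emph{Step 4: the case $n=2$.}
Since (a) fails, \eqref{eq:swap} applies with $L=\bbR^2$, $q=\phi_-(e_1)$ and $d=1$.
Call the resulting vector $y$.
From $2\geq|y|_0\geq(\Lambda-1)|c_3|-2$ we get $|c_3|\leq4/(\Lambda-1)$.
Hence $\|c_3q\|\leq\Lambda/20$, and one of $|c_1|,|c_2|$ is at least $\frac12$, say $|c_1|$.
For $P=vv^\top$ we obtain
\[
2\geq|y|_P\geq\frac{\Lambda-1}2-1-\frac\Lambda{20},
\]
which is false.

\smallskip\noindent\emph{Step 5: a line bundle, when $n\geq3$.}
Fix a $3$-dimensional subspace $V\subseteq\bbR^n$. From now on $u,v,v'$ are unit vectors of $V$.
For every orthonormal basis $(v,v',u)$ of $V$ and every unit vector $c\in\bbR^3$,
\begin{equation}\label{eq:indep}
\|c_1\phi(v)+c_2\phi(v')+c_3\phi(u)\|\geq\frac{99}{\sqrt3}-2>55.
\end{equation}
This follows from~\eqref{eq:phi}, with $P$ the projection onto the basis vector whose coefficient is largest in absolute value.

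Since (b) fails for $j=3$, some $5$-dimensional subspace $F$ is within distance $1$ of every $\phi(v)$.
Define seminorms on $F$, depending continuously on $u\in\RP^2$, by
\[
p_u(z)=\max\{|\inner z{\phi(v)}|: v\perp u\text{ or }v=u\}.
\]
Since (b) fails for $j=2$, the vectors $\phi(v)$ with $v\perp u$ are within distance $1$ of a subspace of dimension at most $3$.
Some unit vector $z\in F$ is orthogonal to that subspace and to $\phi(u)$, and it satisfies $p_u(z)\leq1$.

Such vectors are nearly unique up to sign: if $z,z'\in F$ are unit vectors with $p_u(z),p_u(z')\leq2$, then $\inner z{z'}^2>\frac12$.
Otherwise, every unit vector of the plane they span has the form $cz+c'z'$ with $|c|+|c'|\leq3$, so its seminorm is at most $6$.
The orthogonal complement $F'$ of this plane in $F$ is then within distance $7$ of $\phi(u)$ and of all $\phi(v)$ with $v\perp u$.
Now~\eqref{eq:swap}, with $q=\phi(u)$, contradicts~\eqref{eq:indep}.

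Choose a finite partition of unity $(\chi_i)$ on $\RP^2$ and unit vectors $z_i\in F$ such that $p_u(z_i)\leq2$ whenever $\chi_i(u)>0$.
The operator $S(u)=\sum_i\chi_i(u)z_iz_i^\top$ is positive semi-definite with trace $1$.
By the preceding paragraph its top eigenvalue exceeds $\frac12$, so it is simple.
The top eigenlines thus form a line bundle $\nu\subset\RP^2\times F$.
For a unit vector $z\in\nu_u$ we have $\frac12zz^\top\preceq S(u)$, and hence $p_u(z)\leq\sqrt8<3$.

\smallskip\noindent\emph{Step 6: characteristic classes.}
Let $\mathcal W$ be the plane bundle over $\RP^2$ whose fiber at $u$ consists of the traceless symmetric operators on $V\cap u^\perp$.
Decomposing a symmetric operator on $V$ into blocks along $\bbR u\oplus(V\cap u^\perp)$ shows that the trivial bundle of rank $6$ is isomorphic to $\mathbf 1\oplus\mathbf 1\oplus T\RP^2\oplus\mathcal W$.
Therefore
\[
w(\mathcal W)=(1+x)^{-3}=1+x.
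\]
Let $\calM$ be the projective bundle of $\mathcal W$, let $\tau$ be its tautological line bundle, and let $t=w_1(\tau)$. Then $t^2=xt$.

A point of $\calM$ is a line $\bbR(vv^\top-v'v'^\top)$ above some $u$.
Equivalently, it is an orthonormal basis $(v,v',u)$, up to signs and up to the exchange of $v$ and $v'$.
With $\Pi_F$ the orthogonal projection onto $F$, attach to this point the four lines
\[
\bbR\,\Pi_F\phi(u),\qquad\bbR\,\Pi_F\big(\phi(v)+\phi(v')\big),\qquad\bbR\,\Pi_F\big(\phi(v)-\phi(v')\big),\qquad\nu_u.
\]
They are independent.
Indeed, if $y$ is a combination as in~\eqref{eq:indep} and $z\in\nu_u$ is a unit vector, then $\|\Pi_Fy\|>53$ and $|\inner z{\Pi_Fy}|<6$, so $\Pi_Fy\notin\nu_u$.
The first two lines form trivial bundles, because $\phi$ is even.
The third forms a bundle isomorphic to $\tau$, through $vv^\top-v'v'^\top\mapsto\Pi_F(\phi(v)-\phi(v'))$.
Since $\dim F=5$, there is a line bundle $\mu$ with
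\[
\calM\times F\cong\mathbf 1\oplus\mathbf 1\oplus\tau\oplus\nu\oplus\mu.
\]
Put $h=w_1(\nu)\in H^1(\RP^2)$. Then $(1+t)(1+h)(1+w_1(\mu))=1$.
Degree one gives $w_1(\mu)=t+h$, and degree two gives
\[
0=t^2+th+h^2=(x+h)\,t+h^2.
\]
Since $1,t$ is a basis over $H^*(\RP^2)$, we get $h=x$ and $h^2=0$. This contradicts $x^2\neq0$.
\end{proof}

\subsection{Descending through the faces}

We now apply Lemma~\ref{lem:top} to smaller and smaller faces of the bicone, and record the progress in a determinant.

\begin{proposition}[Determinant inequality]\label{prop:det}
Let $a>0$ and $b\geq1$.
Let $A:\calP_n\to\PSD(m)$ be any map with $A(P)\preceq I$, and let $B:\calL_n\to\PSD(m)$ be continuous with $B(\ell)\preceq bI$.
Suppose that $\lmax(A(P)B(\ell))$ is at most $1$ for incident pairs and at least $a$ for opposite pairs. Then
\[
(3nb)^m\geq\left(\frac{a^2}{(300n)^2\,b}\right)^{2n}.
\]
\end{proposition}

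\begin{proof}
Put $\rho=a/(100\sqrt{3nb})$, so that the right-hand side is $(\rho^2/(3n))^{2n}$.
We may assume $\rho\geq1$. The hypotheses force $a\leq b$.
Let $|y|_P^2=y^\top A(P)y$, and let $\calE(\ell)$ be the image of the standard unit ball under $B(\ell)^{1/2}$.
Then $\max_{y\in\calE(\ell)}|y|_P^2=\lmax(A(P)B(\ell))$.

We select $2n$ vectors from these ellipsoids, in rounds.
At the start of a round we have a subspace $U\subseteq\bbR^n$ of dimension $k\geq1$ and a projection $P_0$ onto a subspace of $U^\perp$.
They define the set
\[
\mathcal F=\{P_0+P': P'\text{ is the projection onto a subspace of }U\}.
\]
We also have $2(n-k)$ selected vectors $y_i$, with $|y_i|_P\leq1$ for all $P\in\mathcal F$.
Initially $U=\bbR^n$ and $P_0=0$.

Put $N=I+\sum_iy_iy_i^\top$, and give $\bbR^m$ the Euclidean norm defined by $\|y\|^2=3n\,y^\top N^{-1}y$.
For $P\in\mathcal F$ we have $A(P)^{1/2}NA(P)^{1/2}\preceq(1+2n)I$.
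Hence $A(P)\preceq3nN^{-1}$, that is, $|\cdot|_P\leq\|\cdot\|$.
Apply Lemma~\ref{lem:top} in the space $U$, to these seminorms and to the ellipsoids $\rho^{-1}\calE(\sigma,v)$ with $v\in U$.
Its hypotheses hold with $\Lambda=\sqrt a/\rho\geq100$, because $N\succeq I$ places the ellipsoids in the ball of radius $\sqrt{3nb}/\rho=\Lambda^2/100$.

Let $j=k$ in case (a), and $j=\dim V$ in case (b).
The union given by the lemma is not $(2j-1)$-thin.
We can therefore choose successively $2j$ vectors in the corresponding unscaled ellipsoids, each at distance more than $\rho$ from the span of those chosen before it in this round.
If $Y$ has these vectors as columns, then
\[
\frac{\det(N+YY^\top)}{\det N}=\det(I+Y^\top N^{-1}Y)\geq\det(Y^\top N^{-1}Y)\geq\Big(\frac{\rho^2}{3n}\Big)^{2j}.
\]
In case (a) we stop.
In case (b) we replace $U$ by $U\cap V^\perp$, and we add the projection onto $V$ to $P_0$ if $\sigma=-$.
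The new set $\mathcal F$ is contained in the old one, and its members are incident to every $(\sigma,v)$ with $v\in V$.
So the new vectors also satisfy $|y|_P\leq1$ on it, and we continue until $U=0$.

At the end $2n$ vectors have been selected, and $\det N\geq(\rho^2/(3n))^{2n}$.
On the other hand, $N\preceq(1+2nb)I\preceq3nb\,I$.
\end{proof}

\section{Lower bound at large scale}\label{sec:large}

We first check that the doubling can be avoided when the eigenvectors are fixed.
The encoding below is the familiar moment matrix used to lift the cube; see~\cite{GPT}.

\begin{example}[Diagonal matrices]\label{ex:cube}
For $X=\mathrm{diag}(x_1,\dots,x_n)\in\VPM(n)$, let $f(X)\in\PD(n+1)$ be the second moment matrix of $(1,\beta_1,\dots,\beta_n)$, where the $\beta_i$ are independent Bernoulli variables with means $x_i$.
For diagonal $X$ and $Y$,
\[
d_H(X,Y)\leq d_B(f(X),f(Y))\leq d_H(X,Y)+2\log(n+1).
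\]
Indeed, $M(f(X),f(Y))$ is the largest ratio $\mathbb E_Xg^2/\mathbb E_Yg^2$ over nonzero affine functions $g$ of $\beta$.
Taking $g=\beta_i$ and $g=1-\beta_i$ shows that it is at least $M(\hat X,\hat Y)$.
Conversely, for $g=c_0+\sum_ic_i(\beta_i-y_i)$,
\[
\mathbb E_Xg^2\leq(n+1)\Big(c_0^2+\sum_ic_i^2\,\mathbb E_X(\beta_i-y_i)^2\Big)\leq(n+1)\,M(\hat X,\hat Y)\,\mathbb E_Yg^2.
\]
\end{example}

Our main theorem shows that no such saving is possible on the whole bicone.
It also allows the encoding to change the unit of length by a factor $s$.

\begin{theorem}[Error of encodings of size less than $2n$]\label{thm:main}
Let $n\geq2$, $1\leq m<2n$ and $R,s>0$. For every map $f:\calB_R\to\PD(m)$,
\[
\sup_{X,Y\in\calB_R}\big|d_B(f(X),f(Y))-s\,d_H(X,Y)\big|\ \geq\ \Big(1-\frac m{2n}\Big)\frac{sR}{50}-s-\log n.
\]
\end{theorem}

\begin{proof}
Call the supremum $\eta$, and assume it finite.
Put $r=sR$, $\xi=\eta+s$ and $\kappa=1-\frac m{2n}$.

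\smallskip\noindent\emph{Step 1: normalization.}
After a congruence and a rescaling of each $f(X)$, we may assume $f(O)=I$ and $\lmax(f(X))=1$ for all $X$.
Let $G(X,Y)=\log M(f(X),f(Y))$.
Then $G\geq0$ and $G(X,O)=0$.
For test points $X,Y$ it follows that $|G(O,Y)-r|\leq\eta$, and that $G(X,Y)\leq r+\eta$ by the triangle inequality.
Since $G(X,Y)+G(Y,X)\geq s\,d_H(X,Y)-\eta$, we deduce
\begin{equation}\label{eq:far}
G(X,Y)\geq s\,d_H(X,Y)-r-2\eta.
\end{equation}

Let $\gamma=G(X_0,X_{\ell_0})$, where $X_0$ is the test point of the zero projection and $\ell_0=(+,e_1)$.
Replacing $f(X)$ by its normalized inverse $e^{-G(O,X)}f(X)^{-1}$ does not change $\eta$, and it turns $\gamma$ into
\[
\gamma'=G(X_{\ell_0},X_0)-G(O,X_0)+G(O,X_{\ell_0}).
\]
By Proposition~\ref{prop:test}(i), $\gamma+\gamma'\leq r+3\eta$. So we may assume
\begin{equation}\label{eq:gamma}
\gamma\leq r/2+2\xi.
\end{equation}

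\smallskip\noindent\emph{Step 2: $G$ is nearly constant on incident pairs.}
Let $(P,\ell)$ and $(P,\ell')$ be incident, with $\ell,\ell'$ as in Proposition~\ref{prop:test}(iii). Using~\eqref{eq:far},
\begin{align*}
G(X_{\ell'},X_P)+G(X_P,X_\ell)&\geq G(X_{\ell'},X_\ell)\geq r-2\eta-3s,\\
G(X_{\ell'},X_P)+G(X_P,X_{\ell'})&\leq r+\eta.
\end{align*}
Subtracting, and exchanging the roles of $\ell$ and $\ell'$, gives $|G(X_P,X_\ell)-G(X_P,X_{\ell'})|\leq3\xi$.
Next, let $(P,\ell)$ and $(P',\ell)$ be incident, with $P\neq P'$ commuting. Then
\begin{align*}
G(X_P,X_\ell)+G(X_\ell,X_{P'})&\geq G(X_P,X_{P'})\geq r-2\eta,\\
G(X_{P'},X_\ell)+G(X_\ell,X_{P'})&\leq r+\eta,
\end{align*}
and so $|G(X_P,X_\ell)-G(X_{P'},X_\ell)|\leq3\xi$.

At most five moves of these two kinds join any incident pair to $(0,\ell_0)$.
For the sign $-$, use
\[
(P,(-,v))\to(vv^\top,(-,v))\to(vv^\top,(+,v'))\to(0,(+,v'))\to(0,(+,v''))\to(0,\ell_0),
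\]
omitting the first move if $P=vv^\top$.
Here $v'\perp v$, with its sign chosen so that $\inner{v'}{e_1}\geq0$.
If $v'=e_1$ we omit the last two moves.
Otherwise $v''$ is the unit vector along $v'-e_1$, whose squared inner products with $v'$ and $e_1$ are at most $\frac12$.
An incident pair $(P,(+,v'))$ joins this chain at $(0,(+,v'))$ in at most one move.
Consequently,
\begin{equation}\label{eq:inc}
G(X_P,X_\ell)\leq\gamma+15\xi\qquad\text{for all incident pairs.}
\end{equation}

\smallskip\noindent\emph{Step 3: restoring continuity.}
Choose a finite partition of unity $(\chi_i)$ on $\calL_n$ and points $\ell_i$ such that $d_H(X_\ell,X_{\ell_i})\leq1$ whenever $\chi_i(\ell)>0$.
For such $\ell$, the numbers $G(X_\ell,X_{\ell_i})$ and $G(X_{\ell_i},X_\ell)$ are nonnegative with sum at most $\xi$.
So the continuous function $W(\ell)=\sum_i\chi_i(\ell)f(X_{\ell_i})^{-1}$ satisfies
\[
e^{-\xi}f(X_\ell)^{-1}\preceq W(\ell)\preceq e^{\xi}f(X_\ell)^{-1}.
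\]
Also $W(\ell)\preceq e^{r+\xi}I$, because this bound holds for each $f(X_{\ell_i})^{-1}$.

\smallskip\noindent\emph{Step 4: conclusion.}
Define
\[
A(P)=f(X_P),\qquad B(\ell)=e^{-\gamma-16\xi}\,W(\ell),\qquad\theta=r-\gamma-15\xi.
\]
Then $A(P)\preceq I$ and $B(\ell)\preceq e^\theta I$.
For incident pairs, \eqref{eq:inc} gives $\lmax(A(P)B(\ell))\leq1$.
For opposite pairs, \eqref{eq:far} gives $G(X_P,X_\ell)\geq r-2\xi$, so $\lmax(A(P)B(\ell))\geq e^{\theta-4\xi}$.
If $\theta\geq0$, Proposition~\ref{prop:det} yields
\[
m\big(\theta+\log(3n)\big)\geq2n\big(\theta-8\xi-2\log(300n)\big).
\]
Since $n\geq2$, it follows that
\[
\kappa\theta\leq8\xi+\log(270000\,n^3)\leq8\xi+25\log n.
\]
This also holds trivially if $\theta<0$.
By~\eqref{eq:gamma}, $\kappa\theta\geq\kappa r/2-17\xi$.
Therefore $\xi\geq\kappa r/50-\log n$, which is the claim.
\end{proof}

Together with~\eqref{eq:KN}, the theorem shows that $2n$ is the least size that admits an encoding with error $o(R)$ on $\calB_R$ as $R\to\infty$.

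\begin{corollary}[Quasi-isometric embeddings]\label{cor:qi}
Let $n\geq2$ and $m<2n$. Suppose that $f:\VPM(n)\to\PD(m)$ satisfies
\[
s_1d_H(X,Y)-C\leq d_B(f(X),f(Y))\leq s_2d_H(X,Y)+C
\]
for all $X,Y$, where $0<s_1\leq s_2$ and $C\geq0$. Then $s_2/s_1\geq1+\frac1{50}\big(1-\frac m{2n}\big)$.
\end{corollary}

\begin{proof}
For $s=(s_1+s_2)/2$, the error on $\calB_R$ is at most $(s_2-s_1)R+C$.
Apply Theorem~\ref{thm:main}, divide by $R$, let $R\to\infty$, and use $s\geq s_1$.
\end{proof}

\section{Lower bound at small scale}\label{sec:small}

When no additive error is allowed, saving even one row costs a distortion bounded away from $1$ uniformly in $n$.
In this section $\|\cdot\|$ is the operator norm, and $\spread=\lmax-\lmin$.

\begin{lemma}[Linear maps]\label{lem:lin}
Let $n\geq2$, $m<2n$ and $D\geq1$.
If a linear map $T:\Sym(n)\to\Sym(m)$ satisfies $\frac2D\|H\|\leq\spread T(H)\leq2\|H\|$ for all $H$, then $D\geq8/(5+\sqrt5)$.
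\end{lemma}

\begin{proof}
Subtract a scalar matrix from $T(I)$ to obtain $T_0$ with $\|T_0\|\leq1$.
Replacing $T$ by $-T$ if necessary, we may assume that $T_0$ has at most $n-1$ positive eigenvalues.
Let $\Pi$ project onto the span of their eigenvectors, so that $T_0\preceq\Pi$.

The space $\{H:\Pi T(H)\Pi=0\}$ has dimension at least $\binom{n+1}2-\binom n2=n\geq2$.
The odd function $\lmax+\lmin$ vanishes somewhere on its connected unit sphere.
This gives an $H$ in that space with $\lmax(H)=1$ and $\lmin(H)=-1$.
Subtract a scalar matrix from $T(H)$ to obtain $T_1$ with $\|T_1\|\leq1$.
Then $\Pi T_1\Pi$ is a multiple of $\Pi$, and we may assume $\Pi T_1\Pi\preceq0$ by changing the sign of $H$.

Let $g=(1+\sqrt5)/2$, so that $g^2-1=g$. We have
\[
(gI-T_1)^{-1}=(gI+T_1)(g^2I-T_1^2)^{-1}\preceq I+T_1/g.
\]
Hence $\Pi(gI-T_1)^{-1}\Pi\preceq\Pi$.
This says $\|(gI-T_1)^{-1/2}\Pi\|\leq1$, or equivalently $\Pi\preceq gI-T_1$.
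Thus $-2I\preceq T_0+T_1\preceq gI$.
Since $\|I+H\|=2$, we conclude that $4/D\leq\spread T(I+H)\leq2+g$.
\end{proof}

We pass to nonlinear maps by the usual differentiation argument.

\begin{theorem}[Bi-Lipschitz embeddings]\label{thm:local}
Let $n\geq2$, $m<2n$ and $0<s_1\leq s_2$.
Suppose that a map $f$ from a neighborhood of $I/2$ to $\PD(m)$ satisfies $s_1d_H(X,Y)\leq d_B(f(X),f(Y))\leq s_2d_H(X,Y)$ for all $X,Y$.
Then $s_2/s_1\geq8/(5+\sqrt5)>1.1$.
\end{theorem}

\begin{proof}
Rescale so that $\det f(X)=1$.
For matrices of determinant $1$, all eigenvalues of $W^{-1}Z$ lie between $e^{-d_B(Z,W)}$ and $e^{d_B(Z,W)}$.
So $f$ is locally Lipschitz in the ordinary sense, and it is differentiable almost everywhere by Rademacher's theorem.
At a point $X$ of differentiability, put $T_X(H)=f(X)^{-1/2}\,df_X(H)\,f(X)^{-1/2}$.
Expanding the two distances between $X+tH$ and $X$ to first order gives
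\[
s_1\|H\|_X\leq\spread T_X(H)\leq s_2\|H\|_X,
\]
where $\|H\|_X=\spread\big(\hat X^{-1/2}(H\oplus-H)\hat X^{-1/2}\big)$ is the Finsler norm of~\cite{KN26}.
As $X\to I/2$, the ratio $\|H\|_X/\|H\|$ tends to $4$ uniformly in $H\neq0$.
Apply Lemma~\ref{lem:lin} to a multiple of $T_X$, and let $X\to I/2$ through points of differentiability.
\end{proof}

\section{Application to the enlarged bicones}\label{sec:lifts}

To give degenerate Gaussians finite distances, Karwowski and Nielsen~\cite{KN25} enlarge the closed bicone $\barVPM$ to $\barVPM_\eps=\{-\eps I\preceq X\preceq(1+\eps)I\}$.
One might hope that some convex set between the two has a much smaller description.

\begin{definition}[Semidefinite lift]
A set has a \emph{lift of size $m$} if it is an affine image of the intersection of $\PSD(m)$ with an affine subspace.
\end{definition}

\begin{theorem}[Approximate lifts]\label{thm:lift}
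Let $n\geq2$ and $0<\eps\leq\frac12$.
If a set $S$ with $\barVPM\subseteq S\subseteq\barVPM_\eps$ has a lift of size $m$, then
\[
m\geq2n\left(1-\frac{7\log(14n)}{\log(1/\eps)}\right).
\]
\end{theorem}

\begin{proof}
We may assume $m<2n$. The reductions below can only decrease $m$.

We first factorize as in~\cite{GPT}.
After passing to a face of $\PSD(m)$, the affine subspace meets $\PD(m)$.
For each $P\in\calP_n$, choose a point $A(P)$ of the lift that maps to $P$.
Strong duality under Slater's condition gives matrices $B(\ell)\succeq0$ such that
\[
\tr(A(P)B(\ell))=\ell(P)-\inf\nolimits_S\ell\ \in\ [\ell(P),\ell(P)+\eps].
\]

Next we rescale, in the spirit of~\cite{BDP}.
Compress all the matrices to the span of the ranges of the $B(\ell)$.
Some finite sum of the $B(\ell)$ is now positive-definite, so the $A(P)$ are bounded.
Then compress to the span of the ranges of the $A(P)$.
Neither compression changes the traces above.
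The closed convex hull of the $A(P)$ now has a positive-definite element of largest determinant.
We make it $I$ by a congruence, applying the dual congruence to the $B(\ell)$.
First-order optimality gives $\tr A(P)\leq m$, and pairing with $I$ gives $\tr B(\ell)\leq2$.

Averaging finitely many $B(\ell)$ with a fine partition of unity yields a continuous $B'(\ell)\preceq2I$ such that
\[
\ell(P)-\eps\leq\tr(A(P)B'(\ell))\leq\ell(P)+2\eps.
\]
For a product of two matrices in $\PSD(m)$ we have $\frac1m\tr\leq\lmax\leq\tr$.
So Proposition~\ref{prop:det} applies to $A/(2n)$ and $nB'/\eps$, with $a=1/(8n\eps)$ and $b=2n/\eps$. It gives
\[
(6n^2/\eps)^m\geq\big(1.152\cdot10^7\,n^5\eps\big)^{-2n}.
\]
Taking logarithms, $(1-\frac m{2n})\log(1/\eps)\leq\log(7\cdot10^7\,n^7)\leq7\log(14n)$.
\end{proof}

Thus, for $0<\delta<1$, an accuracy $\eps\leq(14n)^{-7/\delta}$ already forces size $2n(1-\delta)$.
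The next example shows that some smallness of $\eps$ is needed.

\begin{example}[Coarse approximations]
Let $k\geq2$ divide $n$, and cut $H=2X-I$ into $k\times k$ square blocks $H_{ij}$.
Let $T(H)$ be the symmetric matrix of $(k+1)\times(k+1)$ blocks whose diagonal blocks vanish, with $H_{ij}$ in position $(i,j)$ for distinct $i,j\leq k$, and $H_{ii}$ in position $(i,k+1)$.
If $h$ is the largest operator norm of a block, then both $\|H\|$ and $\lmax(T(H))$ lie in $[h,kh]$.
So $\{X:T(2X-I)\preceq kI\}$ lies between $\barVPM$ and $\barVPM_\eps$ for $\eps=(k^2-1)/2$, and it has a lift of size $(1+1/k)n$.
\end{example}

\section{Discussion and perspectives}\label{sec:concl}

The formula of~\cite{KN25} uses one pencil for covariance degeneracies and one for precision degeneracies.
We have shown that no choice of coordinates merges them into a real symmetric pencil of smaller total size, even up to a bounded error.
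Table~\ref{tab} collects the bounds.

\begin{table}[h]\centering
\caption{Encoding the Hilbert VPM distance in $(\PD(m),d_B)$, for $n\geq2$.}\label{tab}
\begin{tabular}{lll}
Requirement & Size & Source\\ \hline
exact & $2n$ suffices & \cite{KN25}\\
bounded error, diagonal matrices only & $n+1$ suffices & Example~\ref{ex:cube}\\
error $o(R)$ on $\calB_R$ as $R\to\infty$ & $m\geq2n$ & Theorem~\ref{thm:main}\\
distortion $1+\delta$, any additive constant & $m\geq2n(1-50\delta)$ & Corollary~\ref{cor:qi}\\
distortion $1.1$, no additive constant & $m\geq2n$ & Theorem~\ref{thm:local}\\ \hline
\end{tabular}
\end{table}

These results bound the size of encodings, not the running time of algorithms, and their constants have not been optimized.
We do not know whether the factor $1-\frac m{2n}$ in Theorem~\ref{thm:main} can be replaced by an absolute constant, as it can at small scale.
Corollary~\ref{cor:qi} also leaves room for quasi-isometric embeddings of large distortion, and we have not determined the least size that admits one.
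Finally, it would be interesting to remove the dependence on $n$ from the accuracy required in Theorem~\ref{thm:lift}.

\end{document}
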